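\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\textup{d}}

\title{Classification of the Phases and of the Sample Sizes\\
for Community Detection in Block Spin Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which critical behaviour is possible in the block spin Ising model with an arbitrary number of groups, and how many observations community detection can require. The free energy function has finitely many minima for every coupling matrix. A non-negative analytic singularity occurs at a minimum in some model if and only if its Milnor number is finite, and any finite collection of such singularities can coexist. The optimal sample sizes for exact recovery of the groups among $N$ voters are, up to constants, precisely the functions $N^{\theta}(\ln N)^{\kappa}$, with $\theta$ rational and $\kappa$ an integer, that lie between $\ln N$ and $N\ln N$: every model has one of these rates, and each of them occurs. Only three such rates were known. A single algorithm, which needs no information about the couplings, attains the optimal rate in every model.
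\end{abstract}

\section{Introduction and Results}

Berthet, Rigollet, and Srivastava \cite{BRS} asked how many independent observations of a block spin Ising model on $N$ sites are needed to recover its hidden groups. For two groups of equal size and equal internal couplings, they found that away from the critical line the answer is of order $\ln N$ or $N\ln N$. L\"owe and Schubert \cite{LS} found a third order, $\sqrt{N}\ln N$, on part of that line. Ballesteros, Mena, P\'erez, and Toth \cite{BMPT} then admitted any number of groups, of any sizes, with any positive definite coupling matrix. They showed that an order of $N^{2}\ln N$ observations suffices at high temperature. At low temperature they showed that an order of $\ln N$ suffices, provided that the minima of a free energy function $F$ distinguish the groups and that the model is \emph{non-critical}, meaning that all these minima are non-degenerate. Non-criticality is also their means of proving that there are only finitely many minima. This raises two questions. What can the minima look like when the hypothesis is dropped? How many observations are then needed?

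We answer both. The minima, or phases, are always finite in number, and each is an isolated critical point of $F$ even in complex space. There is no other restriction on their singularities. As a result, the three known sample sizes belong to an infinite family, which we determine exactly. It contains, for instance, $(\ln N)^{2}$, $N^{2/7}\ln N$, and $N/\ln N$.

The minima of $F$ have been an obstacle throughout the literature on this model, which is also called the multi-species or multi-group Curie-Weiss model. Fedele and Contucci \cite{FC} prove limit theorems under assumptions on the number and type of the minima. Kn\"opfel, L\"owe, Schubert, and Sinulis \cite{KLSS} locate them for special coupling matrices. Kirsch and Toth \cite{KT} identify the analysis of $F$ as the main difficulty at low temperature. The closest precursor of our realisation theorem is the work of Ellis and Newman \cite{EN}, who obtained the one-dimensional singularities $y^{2k}$ by varying the distribution of a single spin. Here the spins remain binary, the interactions remain pairwise, and there is no external field.

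Several of our tools come from other subjects. Finiteness is deduced from Ax's theorem on the transcendence of exponentials \cite{Ax}. One step of the realisation theorem is the standard argument for approximation by neural networks \cite{LLPS}. Beyond that argument, we have to work with weights of one sign, control the function at infinity, and match Taylor coefficients exactly. The asymptotics of degenerate Laplace integrals are classical \cite{AGV} and are the basis of singular learning theory \cite{Wat,Lin}. Our algorithm combines spectral projection with sample splitting, as in \cite{McS}, and works under a separation condition familiar from the clustering of mixtures \cite{GV}. The lower bound applies Fano's inequality to exchanges of two voters, as in \cite{BRS}.

\subsection{The Block Spin Ising Model}

We use the voting terminology of \cite{BMPT} and write $\IN_{N}:=\{1,\ldots,N\}$. For symmetric matrices, $A>0$ and $A\geq0$ mean positive definite and positive semi-definite. Norms are Euclidean or operator norms.

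\begin{defn}
A \emph{model} with $M$ groups consists of positive group size parameters $\alpha_{1},\ldots,\alpha_{M}$ with sum $1$ and a coupling matrix $J\in\IR^{M\times M}$, $J>0$. For each large $N$, fix group sizes $N_{l}$ with sum $N$ and $|N_{l}-\alpha_{l}N|\leq1$. An unknown function $\iota:\IN_{N}\to\IN_{M}$ with $|\iota^{-1}(l)|=N_{l}$ assigns the voters to the groups. The votes $X=(X_{1},\ldots,X_{N})$ have the distribution
\[
\IP(X=x)\propto\exp\Big(\frac{1}{2}\sum_{i,j=1}^{N}\frac{J_{\iota(i),\iota(j)}}{\sqrt{N_{\iota(i)}N_{\iota(j)}}}\,x_{i}x_{j}\Big),\quad x\in\{-1,1\}^{N}.
\]
The sum of the votes in group $l$ is denoted by $S_{l}$.
\end{defn}

Set $D:=\diag(\alpha_{1},\ldots,\alpha_{M})$ and $Q:=D^{1/2}J^{-1}D^{1/2}$. The free energy function is
\begin{equation}
F(u):=\frac{1}{2}\langle Qu,u\rangle-\sum_{l=1}^{M}\alpha_{l}\ln\cosh u_{l},\quad u\in\IR^{M}.\label{eq:F}
\end{equation}
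This is the function of \cite{BMPT} in the coordinates $u_{l}=x_{l}/\sqrt{\alpha_{l}}$. It is even and grows quadratically. By a \emph{minimum} we always mean a point where the global minimum is attained.

Let $F_{N}$ be defined like $F$, with $N_{l}/N$ in place of $\alpha_{l}$. The votes can be generated by first drawing a \emph{field} $U\in\IR^{M}$ with density proportional to $e^{-NF_{N}}$ and then drawing the $X_{i}$ independently with means $\tanh U_{\iota(i)}$ (Proposition \ref{prop:deFinetti}).

The letters $c$ and $C$ denote positive constants that may depend on the model, but not on $N$ or the number of observations, and whose values vary. We write $a\asymp b$ if $cb\leq a\leq Cb$. Statements involving $N$ are meant for large $N$.

\subsection{Results}

\begin{defn}
The \emph{Milnor number} of a real analytic function $f$ at a critical point $z\in\IR^{d}$ is the codimension, in the ring $\IC\{y\}$ of convergent power series, of the ideal generated by the partial derivatives of $f(z+y)$. It is finite if and only if $z$ is an isolated critical point of the holomorphic extension of $f$.

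Two non-negative analytic germs $f,g$ that vanish at the origin have the same \emph{type} if, for some $\beta>0$ and some numbers of additional variables $y'$ and $x'$, the germs $f(y)+\|y'\|^{2}$ and $\beta g(x)+\|x'\|^{2}$ differ by an analytic change of coordinates. The type of a minimum $z$ of $F$ is that of $F(z+\cdot)-F(z)$.
\end{defn}

Having the same type is the usual stable equivalence \cite{AGV} up to a positive factor, and it preserves the Milnor number. Non-degenerate minima have the type $y^{2}$, and the critical Curie-Weiss model has the type $y^{4}$.

\begin{thm}[Finiteness of the Phases]\label{thm:finite}
In every model, $F$ has finitely many critical points, and each has a finite Milnor number. The number of critical points and their Milnor numbers are bounded in terms of $M$ alone.
\end{thm}

\begin{thm}[Classification of the Phases]\label{thm:types}
Let $f_{1},\ldots,f_{K}$ be non-negative real analytic germs, in any numbers of variables, that vanish at the origin. The following are equivalent.
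\begin{enumerate}
\item[(a)] There is a model for which $F$ has exactly $2K$ minima $\pm z^{(1)},\ldots,\pm z^{(K)}$, and $z^{(k)}$ has the type of $f_{k}$ for each $k$.
\item[(b)] Each $f_{k}$ has a finite Milnor number at the origin.
\end{enumerate}
The model in (a) can be chosen with $\alpha_{1}=\cdots=\alpha_{M}$.
\end{thm}

For example, the type $(y_{1}^{2}+y_{2}^{2})^{2}$ of the critical mean-field XY model never occurs, whereas $(y_{1}^{2}+y_{2}^{2})^{2}+y_{1}^{6}$ does. The same construction yields limit laws.

\begin{thm}\label{thm:laws}
Let $f$ be a polynomial on $\IR^{d}$ that is positive away from the origin. Suppose that there are $\gamma_{1},\ldots,\gamma_{d}\in(0,1/2)$ with $f(t^{\gamma_{1}}y_{1},\ldots,t^{\gamma_{d}}y_{d})=tf(y)$ for all $t>0$. Then there are a model with rational $\alpha_{l}$ and constants $c_{l}>0$ such that, along the $N$ for which $N_{l}=\alpha_{l}N$, the vector $(c_{l}N^{\gamma_{l}-1}S_{l})_{l\in\IN_{d}}$ converges in distribution to the law with density proportional to $e^{-f(y)}+e^{-f(-y)}$.
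\end{thm}

These three theorems are proved in Section \ref{sec:phases}. We turn to community detection, for which $M\geq2$.

\begin{defn}
Let $n^{*}(N)$ be the least $n$ for which some procedure, given $n$ independent copies of $X$, returns the partition $\{\iota^{-1}(l)\}_{l\in\IN_{M}}$ with probability at least $1/2$ for every $\iota$. The procedure may be randomised and may use $J$ and the $N_{l}$. The model has the \emph{rate} $(\theta,\kappa)$ if
\[
n^{*}(N)\asymp N^{\theta}(\ln N)^{\kappa}.
\]
Let $\mathcal{R}$ be the set of $(\theta,\kappa)\in\IQ\times\IZ$ with $(0,1)\leq(\theta,\kappa)\leq(1,1)$ in the lexicographic order.
\end{defn}

\begin{thm}[Classification of the Sample Sizes]\label{thm:rates}
\leavevmode
\begin{enumerate}
\item[(i)] Every model has a rate $(\theta,\kappa)\in\mathcal{R}$. If $n\geq CN^{\theta}(\ln N)^{\kappa}$, the spectral algorithm of Definition \ref{def:alg}, which uses only $M$ and the observations, recovers the partition with probability at least $1-1/N$.
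\item[(ii)] Every element of $\mathcal{R}$ is the rate of some model.
\item[(iii)] For each fixed $M$, only finitely many rates occur.
\item[(iv)] Suppose that $I-J\geq0$, or that $J$ is unfrustrated, in the sense that there are signs $\epsilon_{l}$ with $\epsilon_{l}\epsilon_{m}J_{l,m}\geq0$ for all $l,m$. Then $n^{*}(N)$ is of order $\ln N$, $\sqrt{N}\ln N$, or $N\ln N$.
\end{enumerate}
\end{thm}

\begin{rem}
Every model with two groups is unfrustrated, so (iv) explains why no other rates have been seen. The new ones require frustration and low temperature. Like all multicritical points, they are obtained by fine tuning. Our construction gives no explicit bound on $M$, and we do not determine the constant factor in $n^{*}(N)$.
\end{rem}

After two examples, we prove Theorem \ref{thm:rates} in Section \ref{sec:recovery}, using Theorem \ref{thm:finite} and a construction that is carried out in Section \ref{sec:phases}. The Appendix states the published results on which we rely.

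\subsection{Detection of a Party that Rarely Dissents}

Suppose that a political movement (group 1) is to be told apart from a mainstream party (group 2) by a questionnaire, as in the example in \cite{BMPT}. Proposition \ref{prop:prescribed} below provides models in which this is the hardest pair of groups to separate, and in which $U_{1}-U_{2}$ behaves like the coordinate $y_{1}$ under a density proportional to $e^{-NP(y)}$. We are free to choose $P$.

First let $P$ have two zeros, the origin and $(1,0,0)$, near which it equals
\[
y_{1}^{2}+y_{2}^{2}y_{3}^{2}+y_{2}^{8}+y_{3}^{8}\quad\text{and}\quad(y_{1}-1)^{2}+y_{2}^{4}+y_{3}^{4},
\]
respectively. The two parties vote alike in the first phase and differently in the second. The weights of these phases are of order $N^{-1}\ln N$ and $N^{-1}$, so the movement dissents on a fraction of order $1/\ln N$ of the questions. An order of $\ln N$ such questions is needed, and $n^{*}(N)\asymp(\ln N)^{2}$. Thus the bound of order $\ln N$ can fail without non-criticality, even if any two groups are distinguished by some minimum.

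Coexistence of phases is not the only source of new rates. If the origin is the only zero of $P$, and $P(y)=(y_{1}-y_{2}^{p})^{2}+y_{2}^{2q}$ near it with integers $0<p<q$, then the mean of $y_{1}^{2}$ is of order $N^{-p/q}$. This gives $n^{*}(N)\asymp N^{p/q}\ln N$ with only two minima $\pm z$.

\section{Sample Sizes for Exact Recovery of the Group Structure}\label{sec:recovery}

We first express $n^{*}(N)$ through a ratio of Laplace integrals, and then determine the orders which this ratio can have.

\subsection{The Separation of the Groups}

\begin{defn}
Let $\IE_{N}$ be the expectation under the density proportional to $e^{-NF(u)}$. For $l\neq m$, set
\[
\Delta_{l,m}(N):=\IE_{N}(u_{l}-u_{m})^{2},\qquad\Delta(N):=\min_{l\neq m}\Delta_{l,m}(N).
\]
\end{defn}

\begin{lem}\label{lem:Delta}
For $l\neq m$, the following statements hold.
\begin{enumerate}
\item[(a)] $\Delta_{l,m}(N)\asymp N^{-\lambda}(\ln N)^{j}$ for some $\lambda\in\IQ$ and $j\in\IZ$.
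\item[(b)] $c/N\leq\Delta_{l,m}(N)\leq C$.
\item[(c)] $\IE(U_{l}-U_{m})^{2}\asymp\IE(\tanh U_{l}-\tanh U_{m})^{2}\asymp\Delta_{l,m}(N)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi$ be one of the functions $1$, $(u_{l}-u_{m})^{2}$, and $(\tanh u_{l}-\tanh u_{m})^{2}$, and set
\[
I_{\varphi}(N):=\int_{\IR^{M}}\varphi(u)\,e^{-N(F(u)-\min F)}\dd u.
\]
The complement of a large ball contributes $O(e^{-cN})$. By Theorem \ref{thm:Laplace}, $I_{\varphi}(N)$ therefore has the order of a rational power of $N$ times an integer power of $\ln N$. This proves (a) and the upper bound in (b). Integration by parts gives
\[
N\,\IE_{N}\big((u_{l}-u_{m})\,\partial_{l}F\big)=1,\qquad N\,\IE_{N}(\partial_{l}F)^{2}=\IE_{N}\,\partial_{l}^{2}F\leq Q_{l,l}.
\]
The lower bound in (b) follows by the Cauchy-Schwarz inequality.

Since $|N_{l}-\alpha_{l}N|\leq1$, we have $N|F_{N}-F|\leq C(1+\|u\|^{2})\leq C_{1}(1+F-\min F)$ for a constant $C_{1}$. Hence
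\[
e^{-C_{1}}I_{\varphi}(N+C_{1})\leq e^{N\min F}\int\varphi\,e^{-NF_{N}}\dd u\leq e^{C_{1}}I_{\varphi}(N-C_{1}),
\]
and so $\IE\varphi(U)\asymp\IE_{N}\varphi$. Finally, $|\tanh u_{l}-\tanh u_{m}|\asymp|u_{l}-u_{m}|$ on any ball. This proves (c).
\end{proof}

\begin{prop}\label{prop:lower}
For every procedure based on $n$ observations, there is an $\iota$ for which the probability of exact recovery is at most $C(n\Delta(N)+1)/\ln N$.
\end{prop}

\begin{proof}
Choose $l\neq m$ with $\Delta_{l,m}(N)=\Delta(N)$, fix an assignment $\iota_{0}$, and set $K:=\min\{N_{l},N_{m}\}\geq3$. For $k\in\IN_{K}$, obtain $\iota_{k}$ from $\iota_{0}$ by exchanging the $k$-th members of groups $l$ and $m$. The resulting $K$ partitions are distinct.

Reveal the field of each observation to the procedure. Its law does not depend on the assignment. The relative entropy of the law of the enlarged sample under $\iota_{k}$ with respect to its law under $\iota_{0}$ is therefore
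\[
n\,\IE\big((U_{l}-U_{m})(\tanh U_{l}-\tanh U_{m})\big)\leq n\,\IE(U_{l}-U_{m})^{2}\leq Cn\Delta(N).
\]
By Fano's inequality, the probability of identifying $k$, averaged over $k\in\IN_{K}$, is at most $(Cn\Delta(N)+\ln2)/\ln K$.
\end{proof}

\subsection{Group Identification}

Arrange the observations as the columns of an $N\times n$ matrix $\mathbf{X}$. Its $i$-th row $\mathbf{x}_{i}\in\IR^{n}$ is the record of voter $i$. A subscript $\mathcal{A}\subset\IN_{N}$ on a matrix selects the rows in $\mathcal{A}$.

\begin{defn}\label{def:alg}
Set $\tau:=\sqrt{8M\ln N}$. Assign the voters independently and uniformly to four classes. For $i\neq j$, let $\mathcal{A},\mathcal{B}$ be the first two classes that contain neither $i$ nor $j$. Let $\hat{\Pi}_{0}$ be the orthogonal projection in $\IR^{\mathcal{B}}$ onto the span of $M$ leading right singular vectors of the matrix of empirical correlations $\frac{1}{n}\mathbf{X}_{\mathcal{A}}\mathbf{X}_{\mathcal{B}}^{\top}$. Let $\hat{\Pi}$ be the orthogonal projection in $\IR^{n}$ onto the range of $\mathbf{X}_{\mathcal{B}}^{\top}\hat{\Pi}_{0}$. Declare
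\[
i\sim j\quad\iff\quad\|\hat{\Pi}(\mathbf{x}_{i}-\mathbf{x}_{j})\|\leq2\tau.
\]
\end{defn}

There are at most six pairs $(\mathcal{A},\mathcal{B})$, so at most six projections $\hat{\Pi}$ have to be computed.

\begin{prop}\label{prop:upper}
There is a constant $C_{0}$ such that, if $n\Delta(N)\geq C_{0}\ln N$, then with probability at least $1-1/N$ we have $i\sim j\iff\iota(i)=\iota(j)$ for all $i\neq j$.
\end{prop}

\begin{proof}
The constants $c,C$ in this proof do not depend on $C_{0}$. Let $U^{(1)},\ldots,U^{(n)}$ be the fields of the observations, and set $\boldsymbol{\mu}_{l}:=(\tanh U_{l}^{(t)})_{t\in\IN_{n}}$. Then $\|\boldsymbol{\mu}_{l}-\boldsymbol{\mu}_{m}\|^{2}$ is a sum of independent variables with values in $[0,4]$. By Lemma \ref{lem:Delta}(c) and Chernoff's bound, if $C_{0}$ is large, then with probability $1-O(N^{-2})$
\begin{equation}
\|\boldsymbol{\mu}_{l}-\boldsymbol{\mu}_{m}\|^{2}\geq cn\Delta(N)\quad\text{for all }l\neq m,\label{eq:sep}
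\end{equation}
and every class contains at least $cN$ members of every group. We condition on fields and classes with these properties.

Write $\mathbf{x}_{i}=\boldsymbol{\mu}_{\iota(i)}+\xi_{i}$, and let $\Xi$ be the matrix with rows $\xi_{i}$. Its entries are independent and centred, and each lies in an interval of length $2$. By Hoeffding's inequality, a linear combination of them whose coefficient vector has norm $1$ exceeds $s$ in absolute value with probability at most $2e^{-s^{2}/2}$.

Fix a pair $(\mathcal{A},\mathcal{B})$. Let $\Pi$ be the orthogonal projection onto the span of the $\boldsymbol{\mu}_{l}$, and set $R:=\Xi_{\mathcal{A}}(I-\Pi)\Xi_{\mathcal{B}}^{\top}$. With probability $1-O(N^{-3})$,
\begin{gather}
\|\Pi\xi_{i}\|\leq\tau\text{ for all }i,\qquad\|\hat{\Pi}\xi_{i}\|\leq\tau\text{ for all }i\notin\mathcal{A}\cup\mathcal{B},\label{eq:noise1}\\
\|\Xi\|\leq C(\sqrt{N}+\sqrt{n}),\qquad\|R\|\leq C\sqrt{N}\,\|\Xi_{\mathcal{B}}\|\leq C(N+\sqrt{Nn}).\label{eq:noise2}
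\end{gather}
For \eqref{eq:noise1}, note that the projections have rank at most $M$ and are independent of the $\xi_{i}$ concerned, and apply Hoeffding's inequality to orthonormal bases of their ranges. For \eqref{eq:noise2}, apply it to $\langle\Xi b,a\rangle$ and, conditionally on $\Xi_{\mathcal{B}}$, to $\langle Rb,a\rangle$, where $a,b$ run over $1/4$-nets of the unit spheres. This requires at most $9^{N+n}$ and $9^{N}$ pairs, respectively. The rest of the proof is deterministic.

Set $Y:=\mathbf{X}\Pi$. The $i$-th row of $Y$ is within $\tau$ of $\boldsymbol{\mu}_{\iota(i)}$. Each row of $Y_{\mathcal{B}}$ is thus within $2\tau$ of at least $cN$ rows of $Y_{\mathcal{A}}$, which implies
\begin{equation}
\|Y_{\mathcal{B}}\,p\|\leq C\|Y_{\mathcal{A}}\,p\|+2\tau\sqrt{N}\,\|p\|,\quad p\in\IR^{n}.\label{eq:compare}
\end{equation}
Moreover, $\mathbf{X}_{\mathcal{A}}\mathbf{X}_{\mathcal{B}}^{\top}=Y_{\mathcal{A}}Y_{\mathcal{B}}^{\top}+R$, and the first summand has rank at most $M$. The $(M+1)$-st singular value of the sum is therefore at most $\|R\|$, and
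\begin{equation}
\|Y_{\mathcal{A}}Y_{\mathcal{B}}^{\top}(I-\hat{\Pi}_{0})\|\leq2\|R\|.\label{eq:svd}
\end{equation}

Fix $l\neq m$ and set $v:=\boldsymbol{\mu}_{l}-\boldsymbol{\mu}_{m}$. By \eqref{eq:sep} and Lemma \ref{lem:Delta}(b),
\begin{equation}
\|v\|^{2}\geq cC_{0}\ln N\quad\text{and}\quad\|v\|^{2}\geq cn/N.\label{eq:v}
\end{equation}
Let $a\in\IR^{\mathcal{B}}$ be the uniform probability vector on the members of group $l$ in $\mathcal{B}$ minus the one on the members of group $m$. Then $\|a\|\leq C/\sqrt{N}$ and $\|Y_{\mathcal{B}}^{\top}a-v\|\leq2\tau$. Set $b:=(I-\hat{\Pi}_{0})a$ and $p:=Y_{\mathcal{B}}^{\top}b$. By \eqref{eq:compare} and \eqref{eq:svd},
\[
\|p\|^{2}=\langle b,Y_{\mathcal{B}}\,p\rangle\leq C\|R\|/N+C\tau\|p\|.
\]
With \eqref{eq:noise2} and \eqref{eq:v}, this yields $\|p\|^{2}\leq C(\sqrt{n/N}+\ln N)\leq C(\|v\|+\ln N)$. Hence $2\tau+\|p\|\leq\|v\|/2$ if $C_{0}$ is large.

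The vector $w:=\mathbf{X}_{\mathcal{B}}^{\top}\hat{\Pi}_{0}a$ lies in the range of $\hat{\Pi}$. Since $\Pi w=Y_{\mathcal{B}}^{\top}a-p$, it satisfies
\[
\|\Pi w-v\|\leq\|v\|/2,\qquad\|(I-\Pi)w\|\leq\|\Xi\|\,\|a\|\leq C\|v\|.
\]
Consequently $\|\hat{\Pi}v\|\geq\langle v,w\rangle/\|w\|\geq c\|v\|$, which exceeds $4\tau$ if $C_{0}$ is large. By \eqref{eq:noise1}, for $i,j\notin\mathcal{A}\cup\mathcal{B}$ the quantity $\|\hat{\Pi}(\mathbf{x}_{i}-\mathbf{x}_{j})\|$ is at most $2\tau$ if $\iota(i)=\iota(j)$ and greater than $2\tau$ otherwise.
\end{proof}

Propositions \ref{prop:lower} and \ref{prop:upper} imply

\begin{cor}\label{cor:nstar}
In every model, $n^{*}(N)\asymp\ln N/\Delta(N)$.
\end{cor}

Together with Lemma \ref{lem:Delta}(a) and (b), these results prove Theorem \ref{thm:rates}(i).

\subsection{The Rates that Occur}

\begin{defn}
A smooth function $P:\IR^{d}\to[0,\infty)$ is \emph{admissible} if $P(y)=\|y\|^{2}$ outside a compact set, the zero set of $P$ is finite and non-empty, and $P$ is analytic near each zero.
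\end{defn}

Given finitely many points and, at each of them, a non-negative analytic germ with an isolated zero there, a partition of unity produces an admissible function with these germs and no other zeros. The next proposition is proved in Section \ref{subsec:end}.

\begin{prop}\label{prop:prescribed}
Let $P$ be admissible. Suppose that each neighbourhood of the origin carries a fraction of $\int e^{-NP}\dd y$ that stays bounded away from $0$ as $N\to\infty$. Then there is a model with
\[
\Delta(N)\asymp\frac{1}{N}+\frac{\int y_{1}^{2}\,e^{-NP(y)}\dd y}{\int e^{-NP(y)}\dd y}.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:rates}(ii)]
Let $(\theta,\kappa)\in\mathcal{R}$ and $\rho_{N}:=N^{-\theta}(\ln N)^{1-\kappa}$, so that $c/N\leq\rho_{N}\leq C$. For a polynomial $f\geq0$ that vanishes only at the origin, let $\mathcal{Z}_{f}(N)$ be the integral of $e^{-Nf}$ over the cube with sides $[-1,1]$. These integrals multiply when polynomials in disjoint sets of variables are added.

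For $j\in\IN$, consider the polynomials
\[
g_{j}(x):=(x_{1}\cdots x_{j})^{2}+\sum_{i=1}^{j}x_{i}^{4j},\qquad h_{j}(x):=\sum_{i=1}^{j}x_{i}^{2j}.
\]
Clearly $\mathcal{Z}_{h_{j}}(N)\asymp N^{-1/2}$. Also,
\[
\mathcal{Z}_{g_{j}}(N)\leq\int_{[-1,1]^{j}}e^{-N(x_{1}\cdots x_{j})^{2}}\dd x=\frac{2^{j}}{(j-1)!}\int_{0}^{1}e^{-Nt^{2}}\Big(\ln\frac{1}{t}\Big)^{j-1}\dd t\asymp\frac{(\ln N)^{j-1}}{\sqrt{N}}.
\]
Restricting to $|x_{i}|\leq N^{-1/(4j)}$ and rescaling bounds $\mathcal{Z}_{g_{j}}(N)$ from below by $e^{-j}N^{-1/4}$ times the displayed integral with $\sqrt{N}$ in place of $N$. Hence $\mathcal{Z}_{g_{j}}(N)/\mathcal{Z}_{h_{j}}(N)\asymp(\ln N)^{j-1}$.

Write $\theta=p/q$ with integers $p\geq0$ and $q\geq1$, and let $j:=|\kappa-1|+1$. If $\kappa\geq1$, set
\[
f_{0}:=g_{j}(x)+\sum_{i=1}^{4p}t_{i}^{4q},\qquad f_{1}:=h_{j}(x)+\sum_{i=1}^{4p}t_{i}^{2q}.
\]
If $\kappa<1$, exchange $g_{j}$ and $h_{j}$. In both cases $\mathcal{Z}_{f_{1}}(N)/\mathcal{Z}_{f_{0}}(N)\asymp\rho_{N}$.

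Let $P$ be an admissible function of $y=(y_{1},x,t)$ with exactly two zeros, equal to $y_{1}^{2}+f_{0}$ near the origin and to $(y_{1}-1)^{2}+f_{1}$ near $(1,0,0)$. Since $\rho_{N}\leq C$, Proposition \ref{prop:prescribed} applies. It gives a model with $\Delta(N)\asymp1/N+\rho_{N}\asymp\rho_{N}$. By Corollary \ref{cor:nstar}, this model has the rate $(\theta,\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(iii)]
Let $\mu$ be the bound on the Milnor numbers from Theorem \ref{thm:finite}, and set $r:=2\mu+2$. Let $z$ be a minimum and $f(y):=F(z+y)-F(z)$. By Theorem \ref{thm:Tougeron}(a), $f-\|y\|^{r}$ differs from $f$ by a change of coordinates, so it is non-negative near the origin. Thus $f\asymp T$ on a small ball, where $T$ is the Taylor polynomial of $f$ of degree $r$. For $\varphi=1$ or $\varphi=(u_{l}-u_{m})^{2}$, it follows that $I_{\varphi}(N)$ has the order of one of the integrals
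\[
\mathcal{I}(N)=\int_{\|y\|\leq\delta}\ell(y)^{2}e^{-NT(y)}\dd y.
\]
Here $\delta>0$, $\ell\neq0$ is affine, and $T\neq0$ is a polynomial of degree at most $r$ that is non-negative on the ball and vanishes at $0$. These triples $(\delta,\ell,T)$ form a semialgebraic set that depends only on $M$.

By Theorem \ref{thm:Laplace}, $\mathcal{I}(N)\asymp N^{-\lambda}(\ln N)^{j}$ with $\lambda\in\IQ$ and $0\leq j<M$. It suffices to show that $\lambda$ takes finitely many values. Let $V(\varepsilon)$ be the volume of
\[
\{(y,s):\|y\|\leq\delta,\ T(y)\leq\varepsilon,\ 0\leq s\leq\ell(y)^{2}\}.
\]
Then $e^{-1}V(1/N)\leq\mathcal{I}(N)\leq V((\ln N)^{2}/N)+Ce^{-(\ln N)^{2}}$, and so $\lambda=\lim_{\varepsilon\downarrow0}\ln V(\varepsilon)/\ln\varepsilon$. By Theorem \ref{thm:omin}, $\lambda$ is a definable function of $(\delta,\ell,T)$. Its image is a definable subset of $\IR$ contained in $\IQ$, hence finite.
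\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(iv)]
We show that $\IE_{N}\ell^{2}$ is of order $1$, $N^{-1/2}$, or $N^{-1}$ for every linear form $\ell\neq0$.

If $I-J\geq0$, then $Q-D\geq0$, and
\[
F(u)=\frac{1}{2}\langle(Q-D)u,u\rangle+\sum_{l}\alpha_{l}\Big(\frac{u_{l}^{2}}{2}-\ln\cosh u_{l}\Big)
\]
is positive away from $0$. Near $0$ we have $F(u)\asymp\|u'\|^{2}+\|u''\|^{4}$, where $u''$ is the orthogonal projection of $u$ onto $\ker(Q-D)$ and $u':=u-u''$. So $\IE_{N}\ell^{2}\asymp N^{-1}$ if $\ell$ vanishes on the kernel, and $\IE_{N}\ell^{2}\asymp N^{-1/2}$ otherwise.

If $J$ is unfrustrated, we may change signs of coordinates so that its entries are non-negative. Then $F$ is a sum of even functions, one for each irreducible block of $J$, and $\IE_{N}\ell^{2}$ splits accordingly. We may thus assume that $J$ is irreducible and $I-J\ngeq0$. In this case $0$ is not a minimum. We claim that every minimum $u$ is non-degenerate, which gives $\IE_{N}\ell^{2}\asymp1$ or $\IE_{N}\ell^{2}\asymp N^{-1}$.

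Let $L^{*}$ be the Legendre transform of $\ln\cosh$. Exchanging two minimisations shows that $u$ is a minimum of $F$ if and only if $x=\tanh u$, taken componentwise, minimises
\[
\sum_{l}\alpha_{l}L^{*}(x_{l})-\frac{1}{2}\langle Q^{-1}Dx,Dx\rangle
\]
over $[-1,1]^{M}$. Replacing each $x_{l}$ by $|x_{l}|$ does not increase this expression. It does not change the Hessian $Q-D\diag(\cosh^{-2}u_{l})$ of $F$ either. So we may assume that all $u_{l}\geq0$. As $u=Q^{-1}D\tanh u$ and $u\neq0$, irreducibility gives $u_{l}>0$ for all $l$. Set $E:=\diag(\tanh u_{l}/u_{l})$. Then $u$ is a positive eigenvector of $Q^{-1}DE$ with eigenvalue $1$. By the Perron-Frobenius theorem this matrix has spectral radius $1$, whence $Q-DE\geq0$. Since $\tanh t/t>\cosh^{-2}t$ for $t>0$, the Hessian is positive definite.
\end{proof}

\section{Proofs of Theorems \ref{thm:finite}, \ref{thm:types}, and \ref{thm:laws}}\label{sec:phases}

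\subsection{Proof of Theorem \ref{thm:finite}}

The critical points of $F$ are the solutions of $u=B\tanh u$ with $B:=Q^{-1}D$. The following lemma allows an arbitrary matrix and an external field.

\begin{lem}\label{lem:isolated}
For all $B\in\IC^{M\times M}$ and $h\in\IC^{M}$, every solution $z\in\IC^{M}$ of $u=B\tanh u+h$ is isolated.
\end{lem}

\begin{proof}
Otherwise the solutions form an analytic set of positive dimension at $z$. It then contains a non-constant holomorphic curve $u(t)=z+y(t)$ with $y(0)=0$. The additive group generated by the power series $y_{1},\ldots,y_{M}$ is free abelian of some rank $r\geq1$. Let $v_{1},\ldots,v_{r}$ be a basis of it. These series vanish at $0$ and are linearly independent over $\IQ$.

Consider the field $\mathbb{K}:=\IC(e^{v_{1}},\ldots,e^{v_{r}})$. Each $y_{l}$ is an integer combination of the $v_{j}$, so $\mathbb{K}$ contains $e^{u_{l}}$ and hence $\tanh u_{l}$. By the equation, it contains each $u_{l}$, and hence each $v_{j}$. Thus $\IC(v_{1},\ldots,v_{r},e^{v_{1}},\ldots,e^{v_{r}})=\mathbb{K}$ has transcendence degree at most $r$ over $\IC$. This contradicts Theorem \ref{thm:Ax}.
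\end{proof}

By the lemma, every critical point of $F$ has a finite Milnor number. The real critical points form a closed, bounded, and discrete set, so there are finitely many. The set of triples $(\alpha,J,u)$ with $\nabla F(u)=0$ is definable, so their number is bounded in terms of $M$ by Theorem \ref{thm:omin}.

It remains to bound the Milnor numbers. For $(B,x)$ in $\mathcal{X}:=\IR^{M\times M}\times(-1,1)^{M}$, write $x=\tanh z$, and let $\mathfrak{a}\subset\IC\{y\}$ be the ideal generated by the components of
\[
y-B\big(\tanh(z+y)-x\big).
\]
Their Taylor coefficients are polynomials in $(B,x)$. Lemma \ref{lem:isolated} with $h=z-Bx$ shows that $\mathfrak{a}$ has finite codimension. All the Milnor numbers in question are such codimensions.

Let $\mathfrak{m}$ be the maximal ideal, and let $\mathcal{X}_{k}\subset\mathcal{X}$ be the set where $\mathfrak{a}+\mathfrak{m}^{k}$ has codimension at least $k$. This is an upper bound on the rank of a matrix with polynomial entries, so $\mathcal{X}_{k}$ is cut out of $\mathcal{X}$ by polynomial equations. The intersection of all the $\mathcal{X}_{k}$ is empty. By Hilbert's basis theorem, $\mathcal{X}_{1}\cap\cdots\cap\mathcal{X}_{k_{0}}$ is empty for some $k_{0}=k_{0}(M)$. Outside $\mathcal{X}_{k}$, two consecutive ideals in the chain $\mathfrak{a}+\mathfrak{m}^{j}$, $0\leq j\leq k$, coincide. Nakayama's lemma then gives $\mathfrak{m}^{k}\subset\mathfrak{a}$, so $\mathfrak{a}$ has codimension less than $k$. All Milnor numbers are therefore less than $k_{0}$. \qed

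\subsection{Reduction to a Fixed Number of Variables}

Define
\[
\Lambda(t):=\max_{u\in\IR}\big(\ln\cosh u-(u-t)^{2}\big).
\]
The maximum is attained at $u=\phi(t)$, where $\phi$ is the inverse of $u\mapsto u-\frac{1}{2}\tanh u$. The function $\phi$ is odd, increasing, and analytic, with $|t|\leq|\phi(t)|\leq2|t|$. Differentiation gives
\[
\Lambda'(t)=\tanh\phi(t),\qquad\Lambda''(t)=\frac{2}{\cosh2\phi(t)},\qquad\phi'(t)=1+\frac{1}{2}\Lambda''(t).
\]
Hence $\Lambda$ is even, analytic, and not a polynomial, and it satisfies $0\leq\Lambda(t)\leq|t|$ and $|\Lambda'|<1$. Its second derivative is positive, decreases strictly on $[0,\infty)$, and has integral $2$ over $\IR$. Each derivative of order at least $2$ is $O(e^{-2|t|})$.

\begin{lem}\label{lem:reduction}
Let $A>0$ be a matrix of size $1+d$, let $W$ be the matrix with rows $w_{1},\ldots,w_{M}\in\IR^{1+d}$, and let $\alpha_{1},\ldots,\alpha_{M}$ be group size parameters. Consider the model with $J:=\frac{1}{2}I+D^{1/2}WA^{-1}W^{\top}D^{1/2}$ and the function
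\begin{equation}
G(\zeta):=\frac{1}{2}\langle A\zeta,\zeta\rangle-\sum_{l=1}^{M}\alpha_{l}\Lambda(\langle w_{l},\zeta\rangle),\quad\zeta\in\IR^{1+d}.\label{eq:G}
\end{equation}
\begin{enumerate}
\item[(a)] The map $\zeta\mapsto(\phi(\langle w_{l},\zeta\rangle))_{l\in\IN_{M}}$ is a bijection from the minima of $G$ to the minima of $F$, and it preserves types.
\item[(b)] For each $N$, there are random vectors $\tilde{U}$ and $Z$ with densities proportional to $e^{-NF}$ and $\omega_{N}e^{-NG}$ such that $\IE(\tilde{U}_{l}-\phi(\langle w_{l},Z\rangle))^{2}\leq C/N$ for all $l$. The functions $\omega_{N}$ are even, satisfy $c\leq\omega_{N}\leq C$, and converge locally uniformly to a continuous function.
\end{enumerate}
\end{lem}

\begin{proof}
Set
\[
\Psi(\zeta,u):=\frac{1}{2}\langle A\zeta,\zeta\rangle+\sum_{l}\alpha_{l}\Big((u_{l}-\langle w_{l},\zeta\rangle)^{2}-\ln\cosh u_{l}\Big).
\]
We have $Q^{-1}=(2D)^{-1}+WA^{-1}W^{\top}$. Completing the square in $\zeta$ and using the Woodbury identity gives
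\begin{equation}
\Psi(\zeta,u)=F(u)+\frac{1}{2}\langle A'(\zeta-Hu),\zeta-Hu\rangle,\label{eq:Psi1}
\end{equation}
where $A':=A+2W^{\top}DW$ and $H:=2(A')^{-1}W^{\top}D$. On the other hand, Taylor's formula in each $u_{l}$, with the remainder in integral form, gives
\begin{equation}
\Psi(\zeta,u)=G(\zeta)+\sum_{l}\alpha_{l}\chi_{l}(\zeta,u_{l})\big(u_{l}-\phi(\langle w_{l},\zeta\rangle)\big)^{2},\label{eq:Psi2}
\end{equation}
where the $\chi_{l}$ are analytic with values in $[1/2,1]$. So the minima of $\Psi$ project bijectively onto those of $F$ and onto those of $G$. Near each of them, the last terms in \eqref{eq:Psi1} and \eqref{eq:Psi2} are sums of squares of new analytic coordinates. This proves (a).

For (b), let $(Z,\tilde{U})$ have density proportional to $e^{-N\Psi}$. By \eqref{eq:Psi1}, $\tilde{U}$ has the stated law. So does $Z$, with $\omega_{N}(\zeta):=N^{M/2}\int e^{-N(\Psi(\zeta,u)-G(\zeta))}\dd u$. The remaining claims follow from \eqref{eq:Psi2} by the substitution $u_{l}=\phi(\langle w_{l},\zeta\rangle)+x_{l}/\sqrt{N}$ and dominated convergence.
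\end{proof}

\subsection{Construction of the Coupling Matrix}

We write $\zeta=(s,y)$ and $w_{l}=(b_{l},v_{l})$ with $s,b_{l}\in\IR$. One large group will hold $s$ close to $\pm1$. We first show that on the hyperplane $s=1$ the functions \eqref{eq:G} can approximate anything up to a positive factor, although all their weights have the same sign.

Let $\mathcal{C}$ be the convex cone of functions on $\IR^{d}$ of the form
\begin{equation}
g(y)=\pi(y)-\int\Lambda(b+\langle v,y\rangle)\,\nu(\textup{d}b,\textup{d}v),\label{eq:cone}
\end{equation}
where $\pi$ is a polynomial of degree at most $2$ and $\nu$ is a finite positive measure with compact support.

\begin{lem}\label{lem:approx}
Let $h$ be smooth with $h(y)\leq C(1+\|y\|^{2})$, and let $\Omega:=[-\varrho,\varrho]^{d}$, $r\in\IN$, and $\eta>0$. Then there is a $g\in\mathcal{C}$ such that $\|g-h\|_{C^{r}(\Omega)}\leq\eta$ and $g\geq h-\eta$ on all of $\IR^{d}$.
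\end{lem}

\begin{proof}
For $T>0$, set
\[
\Theta_{T}(t):=t^{2}-\int_{-T}^{T}\big(\Lambda(b+t)-\Lambda(b)\big)\dd b.
\]
Then $\Theta_{T}(\langle v,\cdot\rangle)\in\mathcal{C}$ for all $v$, and
\[
\Theta_{T}(0)=\Theta_{T}'(0)=0,\qquad\Theta_{T}''(t)=\int_{|b|>T}\Lambda''(b+t)\dd b>0.
\]
In particular, $\Theta_{T}\geq0$. For $|t|\leq T$, each derivative of order at least $2$ is $O(e^{-2(T-|t|)})$. For $|t|\geq T$, we have $\Theta_{T}''(t)\geq1$, and so $\Theta_{T}(t)\geq\frac{1}{2}(|t|-T)^{2}$.

Let $\Omega':=[-\varrho-2,\varrho+2]^{d}$, and let $\overline{\mathcal{C}}$ be the closure of $\mathcal{C}$ in $C^{r}(\Omega')$. Then $\mathcal{V}:=\overline{\mathcal{C}}\cap(-\overline{\mathcal{C}})$ is a closed linear subspace. For $b_{1}<b_{2}$, consider $\psi(y):=\int_{b_{1}}^{b_{2}}\Lambda(b+\langle v,y\rangle)\dd b$. We have $-\psi\in\mathcal{C}$, and $\psi+\Theta_{T}(\langle v,\cdot\rangle)\in\mathcal{C}$ as soon as $[b_{1},b_{2}]\subset[-T,T]$. Letting $T\to\infty$ shows that $\psi\in\mathcal{V}$. Dividing by $b_{2}-b_{1}$ and shrinking the interval gives $\Lambda(b+\langle v,\cdot\rangle)\in\mathcal{V}$ for all $b$ and $v$.

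As in \cite{LLPS}, differentiation with respect to $v$ at $v=0$ shows that $\mathcal{V}$ contains $\Lambda^{(j)}(b)$ times every monomial of degree $j$. Since $\Lambda$ is not a polynomial, $\mathcal{V}$ contains all polynomials. Hence there is a $g_{0}\in\mathcal{C}$ with $\|g_{0}-h\|_{C^{r}(\Omega')}\leq\eta/2$.

Finally, set
\[
g(y):=g_{0}(y)+\sum_{i=1}^{d}\Theta_{T(\varrho+1)}(Ty_{i}).
\]
The added sum is non-negative and tends to $0$ in $C^{r}(\Omega)$ as $T\to\infty$. Outside $\Omega'$ it is at least $\frac{1}{2}T^{2}(\max_{i}|y_{i}|-\varrho-1)^{2}\geq cT^{2}(1+\|y\|^{2})$, which exceeds $h-g_{0}$ for large $T$.
\end{proof}

An approximation, however close, would destroy a degenerate minimum. The next proposition makes it exact to any finite order.

\begin{prop}\label{prop:realise}
Let $P$ be admissible with zeros $p_{1},\ldots,p_{K}$, let $r\in\IN$ be sufficiently large, and let $v_{1},\ldots,v_{q}\in\IR^{d}$ be given, where $q\geq0$. Then there is a function $G$ of the form \eqref{eq:G}, with $A>0$ and rational $\alpha_{l}$, that has the following properties.
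\begin{enumerate}
\item[(a)] $w_{l}=(0,v_{l})$ for $l\leq q$. The numbers $b_{l}$, $l>q$, are non-zero and distinct.
\item[(b)] There is a positive analytic function $\sigma$ on a neighbourhood of $\{p_{1},\ldots,p_{K}\}$ such that the minima of $G$ are exactly the points $\pm(\sigma(p_{k}),p_{k})$.
\item[(c)] Near $(\sigma(p_{k}),p_{k})$,
\[
G(s,y)-\min G=\chi(s,y)\,(s-\sigma(y))^{2}+\beta\tilde{P}(y).
\]
Here $\beta>0$ is a constant, $\chi>0$ and $\tilde{P}$ are analytic, and $\tilde{P}(y)-P(y)=O(\|y-p_{k}\|^{r+1})=o(P(y))$ as $y\to p_{k}$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\varrho\geq1$ such that the interior of $\Omega:=[-\varrho,\varrho]^{d}$ contains the zeros of $P$ and $P(y)=\|y\|^{2}$ outside $\Omega$. By Theorem \ref{thm:Tougeron}(b), for large $r$,
\begin{equation}
P(y)\geq c\min_{k}\|y-p_{k}\|^{r},\quad y\in\Omega.\label{eq:Loj}
\end{equation}
We construct $G$ with positive rational weights of arbitrary sum and divide by that sum at the end, which accounts for $\beta$. Let $\eta>0$ be small. In this proof, $c$ and $C$ do not depend on $\eta$, whereas $C_{\eta}$ may.

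\emph{Step 1: groups that control the Taylor coefficients.} Let $\mathbf{j}(f)\in\IR^{L}$ be the list of all partial derivatives of $f$ of order at most $r$ at $p_{1},\ldots,p_{K}$. The vectors $\mathbf{j}(\Lambda'(b+\langle v,\cdot\rangle))$ span $\IR^{L}$. Indeed, differentiation in $v$ at $0$ shows that their span contains $\mathbf{j}(f)$ for every polynomial $f$, and polynomials realise every list. Choose $(b_{i}',v_{i}')$, $i\in\IN_{L}$, for which these vectors form a basis. The corresponding determinant is analytic in $(b_{1}',\ldots,b_{L}')$ and not identically zero, so we may take the $b_{i}'$ positive and distinct. For $t\in\IR^{L}$ with $\|t\|\leq1$, set
\[
P_{t}(y):=P(y)-\sum_{i=1}^{L}\Big(\Lambda(b_{i}'+t_{i}+\langle v_{i}',y\rangle)-\Lambda(b_{i}'+\langle v_{i}',y\rangle)\Big).
\]
With an invertible matrix $\mathbf{L}$, we then have
\begin{equation}
\mathbf{j}(P_{t})=\mathbf{j}(P)+\mathbf{L}t+O(\|t\|^{2}),\qquad\|P_{t}-P\|_{C^{r+1}(\IR^{d})}\leq C\|t\|.\label{eq:control}
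\end{equation}

\emph{Step 2: groups that approximate $P$.} Apply Lemma \ref{lem:approx}, with $r+1$ in place of $r$, to
\[
h(y):=P(y)+\sum_{i=1}^{L}\Lambda(b_{i}'+\langle v_{i}',y\rangle)+\sum_{l=1}^{q}\Lambda(\langle v_{l},y\rangle).
\]
Cut the support of the resulting measure $\nu$ into small cells, move the mass of each cell to a nearby point, and round it to a rational number. Since $|\Lambda'|<1$ and $\Lambda(0)=0$, a sufficiently fine approximation gives a function $g$ of the form \eqref{eq:cone}, with finitely many atoms of rational mass, such that
\begin{equation}
\|g-h\|_{C^{r+1}(\Omega)}\leq2\eta,\qquad g(y)-h(y)\geq-2\eta(1+\|y\|^{2})\quad\text{for all }y.\label{eq:gh}
\end{equation}
We place the atoms $(b,v)$ so that the numbers $|b|$ are distinct and differ from $0$ and $1$. As $\Lambda$ is even, an atom $(b,v)$ can be replaced by $(-b,-v)$. So we may assume that $b<0$ for all atoms.

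Now list the vectors $w_{l}$ as follows: first the $(0,v_{l})$ with weight $1$, then the $(b_{i}'+t_{i},v_{i}')$ with weight $1$, and then the atoms with their masses. Denote the weights by $a_{l}$. Let $A_{0}$ be the symmetric matrix for which $\frac{1}{2}\langle A_{0}\zeta,\zeta\rangle$ equals the polynomial part $\pi(y)$ of $g$ at $\zeta=(1,y)$, and set
\[
g_{t}(\zeta):=\frac{1}{2}\langle A_{0}\zeta,\zeta\rangle-\sum_{l}a_{l}\Lambda(\langle w_{l},\zeta\rangle).
\]
Then
\begin{equation}
g_{t}(1,y)=P_{t}(y)+g(y)-h(y).\label{eq:gt}
\end{equation}

\emph{Step 3: a large group that fixes $s$.} Let $\Phi(s):=\frac{1}{2}\Lambda'(1)s^{2}-\Lambda(s)$. Since $\Lambda'$ is strictly concave on $[0,\infty)$ and vanishes at $0$, the only minimum of $\Phi$ on $[0,\infty)$ is $s=1$, and $\Phi''(1)>0$. As $\Phi$ grows quadratically, $\Phi(s)-\Phi(1)\geq c(s-1)^{2}$ for $s\geq0$. For a large integer $\Gamma$, set
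\[
G_{t}(s,y):=\Gamma\Phi(s)+g_{t}(s,y),\qquad\tilde{P}_{t}(y):=\min_{s\geq0}G_{t}(s,y)-\Gamma\Phi(1).
\]
This changes the quadratic part and adds the vector $(-1,0)$ with weight $\Gamma$ to our list.

We have $|\partial_{s}g_{t}(s,y)|\leq C_{\eta}(1+\|y\|+|s-1|)$. For large $\Gamma$, all $s\geq0$, and all $y$, it follows that
\begin{equation}
G_{t}(s,y)-\Gamma\Phi(1)\geq g_{t}(1,y)+c\Gamma(s-1)^{2}-\frac{C_{\eta}}{\Gamma}(1+\|y\|^{2}).\label{eq:pin}
\end{equation}
For $y\in\Omega$, comparison with $s=1$ shows that every minimising $s$ satisfies $|s-1|\leq C_{\eta}/\Gamma$. It therefore solves
\[
\Phi'(s)+\varepsilon\,\partial_{s}g_{t}(s,y)=0,\quad\varepsilon:=1/\Gamma.
\]
By the implicit function theorem and compactness, for small $\varepsilon$ this equation has a unique solution $\sigma_{t}(y)$ near $1$. The solution is analytic in $(\varepsilon,t,y)$ and equals $1$ at $\varepsilon=0$. Since $\Phi'(1)=0$, the function
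\[
\tilde{P}_{t}(y)=\frac{\Phi(\sigma_{t}(y))-\Phi(1)}{\varepsilon}+g_{t}(\sigma_{t}(y),y)
\]
is also analytic in $(\varepsilon,t,y)$, and it equals $g_{t}(1,y)$ at $\varepsilon=0$. Using \eqref{eq:gh}, \eqref{eq:gt}, and \eqref{eq:pin}, we can thus fix $\Gamma$ so large that, for all $\|t\|\leq1$,
\begin{equation}
\|\tilde{P}_{t}-P_{t}\|_{C^{r+1}(\Omega)}\leq3\eta,\qquad\tilde{P}_{t}(y)\geq P_{t}(y)-3\eta(1+\|y\|^{2})\quad\text{for all }y.\label{eq:close}
\end{equation}
We also require $C_{\eta}/\Gamma\leq\eta$ in \eqref{eq:pin}, and $\partial_{s}^{2}G_{t}(\sigma_{t}(y),y)>0$ for $y\in\Omega$.

\emph{Step 4: choice of $t$.} By \eqref{eq:control} and \eqref{eq:close}, the continuous map
\[
t\mapsto t-\mathbf{L}^{-1}\big(\mathbf{j}(\tilde{P}_{t})-\mathbf{j}(P)\big)
\]
has norm at most $C_{1}(\|t\|^{2}+\eta)$, with $C_{1}$ independent of $\eta$. For small $\eta$, it maps the closed ball of radius $2C_{1}\eta$ into itself. By Brouwer's theorem it has a fixed point $t$ in that ball. Let $G$, $\sigma$, and $\tilde{P}$ be the functions belonging to this $t$. Then $\mathbf{j}(\tilde{P})=\mathbf{j}(P)$, and
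\[
\|\tilde{P}-P\|_{C^{r+1}(\Omega)}\leq C\eta,\qquad\tilde{P}(y)\geq P(y)-C\eta(1+\|y\|^{2})\quad\text{for all }y.
\]
On $\Omega$, Taylor's theorem gives $|\tilde{P}(y)-P(y)|\leq C\eta\min_{k}\|y-p_{k}\|^{r+1}$. For small $\eta$, this and \eqref{eq:Loj} yield $\tilde{P}\geq P/2$ on $\Omega$. Outside $\Omega$, the same bound follows from $P(y)=\|y\|^{2}\geq1$.

So $\tilde{P}$ is non-negative and vanishes exactly at the $p_{k}$. Since $G$ is even, $\min G=\Gamma\Phi(1)$ and (b) holds. Taylor's formula in $s$ gives (c). By \eqref{eq:pin}, $G(\zeta)\to\infty$ as $\|\zeta\|\to\infty$. The quadratic part of $G$ is at least $G$ because $\Lambda\geq0$, and hence $A>0$. Finally, for small $\eta$ the numbers $b_{i}'+t_{i}$ are positive and distinct, while the other $b_{l}$ with $l>q$ are negative and distinct. This is (a).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:types} and \ref{thm:laws} and Proposition \ref{prop:prescribed}}\label{subsec:end}

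In each proof, the model is the one that Lemma \ref{lem:reduction} attaches to the function $G$ from Proposition \ref{prop:realise}. We write the random vector of that lemma as $Z=(Z_{0},Y)$ with $Y\in\IR^{d}$.

\begin{proof}[Proof of Theorem \ref{thm:types}]
Theorem \ref{thm:finite} shows that (a) implies (b). Assume (b). By adding squares, we may suppose that all $f_{k}$ have $d$ variables. Every zero of $f_{k}$ is a critical point, so the origin is an isolated zero. Choose distinct points $p_{k}$ and an admissible $P$ that equals $f_{k}(y-p_{k})$ near $p_{k}$ and has no other zeros.

Apply Proposition \ref{prop:realise} with $r$ greater than all the Milnor numbers. By Theorem \ref{thm:Tougeron}(a), $\tilde{P}(p_{k}+\cdot)$ differs from $f_{k}$ by an analytic change of coordinates. Taking $\sqrt{\chi}\,(s-\sigma(y))$ as a new coordinate, we see that the minimum $(\sigma(p_{k}),p_{k})$ of $G$ has the type of $f_{k}$. Lemma \ref{lem:reduction}(a) now gives (a).

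To obtain equal group sizes, let $M'$ be a common denominator of the $\alpha_{l}$, and list each $w_{l}$ exactly $\alpha_{l}M'$ times with weight $1/M'$. This does not change $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
Let $P$ be admissible, equal to $f$ near the origin, and without other zeros. Let $v_{1},\ldots,v_{d}$ be the standard basis of $\IR^{d}$. The law of $Z$ is symmetric and concentrates near $\pm(\sigma(0),0)$. Near $(\sigma(0),0)$, substitute $s=\sigma(y)+s'/\sqrt{N}$ and $y_{l}=(\beta N)^{-\gamma_{l}}y_{l}'$. By Proposition \ref{prop:realise}(c), $N(G-\min G)$ converges to $\chi(\sigma(0),0)s'^{2}+f(y')$ and is at least $cs'^{2}+f(y')/2$. By dominated convergence, $((\beta N)^{\gamma_{l}}Y_{l})_{l\in\IN_{d}}$ has the stated limit law.

When $N_{l}=\alpha_{l}N$ for all $l$, the vector $\tilde{U}$ has the law of the field, and we use it to generate the votes. For $l\leq d$, the average $S_{l}/N_{l}$ then differs from $\tanh\phi(Y_{l})=\Lambda'(Y_{l})$ by $O(N^{-1/2})$ in $L^{2}$. Since $\Lambda'(t)=2t+O(t^{3})$ and $\gamma_{l}<1/2$, the theorem follows with $c_{l}:=\beta^{\gamma_{l}}/(2\alpha_{l})$.
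\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prescribed}]
Take $q=2$ and $v_{1}=-v_{2}=(1,0,\ldots,0)$. The complement of any neighbourhood of the minima of $G$ contributes only exponentially small terms to the probabilities and second moments of $Z$. Near $(\sigma(p_{k}),p_{k})$, we have
\[
G(s,y)-\min G\asymp(s-\sigma(y))^{2}+P(y).
\]
Integration over $s$ gives a factor of order $N^{-1/2}$ at every minimum. By Theorem \ref{thm:Laplace}, constant factors in the exponent do not affect the orders of the remaining integrals. Consequently
\[
\IE Y_{1}^{2}\asymp\frac{\int y_{1}^{2}\,e^{-NP}\dd y}{\int e^{-NP}\dd y}.
\]
For the same reason, the hypothesis on $P$ implies that $Z$ lies in any given neighbourhood of $(\sigma(0),0)$ with probability bounded away from $0$.

By Lemma \ref{lem:reduction}(b), $\tilde{U}_{1}-\tilde{U}_{2}$ differs from $2\phi(Y_{1})$ by $O(N^{-1/2})$ in $L^{2}$. Hence $\Delta_{1,2}(N)+1/N\asymp\IE Y_{1}^{2}+1/N$. By Lemma \ref{lem:Delta}(b), the left side is of order $\Delta_{1,2}(N)$.

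For any other pair $l\neq m$ we have $b_{l}\neq b_{m}$. So $\phi(\langle w_{l},\zeta\rangle)-\phi(\langle w_{m},\zeta\rangle)$ is bounded away from $0$ near $\zeta=(\sigma(0),0)$, and $\Delta_{l,m}(N)\asymp1$. It follows that $\Delta(N)\asymp\Delta_{1,2}(N)$, as claimed.
\end{proof}

\appendix

\section{Appendix}

The first statement is the de Finetti representation \cite[Theorem 32 and Corollary 33]{KT} in our normalisation.

\begin{prop}\label{prop:deFinetti}
Let $U$ have density proportional to $e^{-NF_{N}}$. Given $U$, let the $X_{i}\in\{-1,1\}$ be independent with means $\tanh U_{\iota(i)}$. Then $X$ has the distribution of the block spin Ising model.
\end{prop}

\begin{proof}
Let $Q_{N}$ be the matrix of the quadratic part of $F_{N}$, and let $s\in\IR^{M}$ be the vector of group sums of a configuration $x$. Given $U=u$, the probability of $x$ is $e^{\langle u,s\rangle}\prod_{l}(2\cosh u_{l})^{-N_{l}}$. The unconditional probability is therefore proportional to $\int e^{-N\langle Q_{N}u,u\rangle/2+\langle u,s\rangle}\dd u$, and hence to $e^{\langle(NQ_{N})^{-1}s,s\rangle/2}$. The entries of $(NQ_{N})^{-1}$ are $J_{l,m}/\sqrt{N_{l}N_{m}}$.
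\end{proof}

\begin{thm}[Ax \cite{Ax}]\label{thm:Ax}
Let $r\geq1$, and let $v_{1},\ldots,v_{r}\in\IC[[t]]$ be power series without constant terms that are linearly independent over $\IQ$. Then $\IC(v_{1},\ldots,v_{r},e^{v_{1}},\ldots,e^{v_{r}})$ has transcendence degree at least $r+1$ over $\IC$.
\end{thm}

\begin{thm}\label{thm:Tougeron}
Let $f$ be a real analytic germ at $0\in\IR^{d}$.
\begin{enumerate}
\item[(a)] (Tougeron; see \cite[Vol.~I, Section 6]{AGV}.) If $0$ is a critical point with finite Milnor number $\mu$, then every real analytic germ with the same Taylor polynomial of degree $\mu+1$ is obtained from $f$ by a real analytic change of coordinates.
\item[(b)] (\L{}ojasiewicz; see \cite[Section 6]{BM}.) If $0$ is an isolated zero of $f$, then $|f(y)|\geq c\|y\|^{r}$ near $0$ for some $c>0$ and $r\in\IN$.
\end{enumerate}
\end{thm}

\begin{thm}[{\cite[Vol.~II, Section 7]{AGV}, \cite[Theorem 2.10]{Lin}}]\label{thm:Laplace}
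Let $f$ and $\varphi$ be real analytic near a closed ball $\Omega\subset\IR^{d}$, non-negative on $\Omega$, and not identically zero. If $f$ has a zero in $\Omega$, then there are a positive rational $\lambda$ and a $j\in\{0,\ldots,d-1\}$ such that, as the real parameter $N$ tends to infinity,
\[
\int_{\Omega}\varphi\,e^{-Nf}\dd y\asymp N^{-\lambda}(\ln N)^{j}.
\]
\end{thm}

We call a set or function \emph{definable} if it is first-order definable in the real field expanded by the exponential function and the restricted analytic functions. Images and pointwise limits of definable functions are thus definable.

\begin{thm}\label{thm:omin}
\leavevmode
\begin{enumerate}
\item[(a)] (See \cite{DM}.) Every definable subset of $\IR$ is a finite union of points and intervals. In a definable family of finite sets, the cardinalities are bounded.
\item[(b)] (Comte, Lion, and Rolin \cite{CLR}.) In a semialgebraic family of bounded subsets of $\IR^{d}$, the volume is a definable function of the parameters.
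\end{enumerate}
\end{thm}

\end{document}
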